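# Conditional Diffusion Models at Every Prompt: A Sharp Pointwise Statistical Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for conditional diffusion models average the error over the training distribution of the guidance. In applications, however, the model is queried at one prompt, which may be rare or unseen. We construct a conditional diffusion model whose total variation error at a given prompt is minimax optimal up to a constant. This holds for every prompt, every set of training prompts, and every convex symmetric class describing the dependence on the guidance. The density may vanish and may have any Hölder smoothness. For Hölder guidance with a regular training distribution, the ordinary denoising loss attains the rate $n^{-\beta/(d+d_y+2\beta)}$ at all prompts simultaneously, with no logarithmic factor. These results strengthen both parts of the main theorem of Fu, Yang, Wang and Chen (2024). The proofs rest on two energy inequalities for the forward process and a stability bound for feedback guidance. We give applications to transition estimation and reward-directed generation.

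## 1 Introduction

A conditional diffusion model (CDM) turns noise into a sample $x\in\mathbb R^d$ under a guidance $y$, which we also call a prompt. The prompt may be a text, a state-action pair or a target reward. The model is trained on $n$ pairs $(x_i,y_i)$, and its output law $\hat P(\cdot|y)$ should be close to the true law $P(\cdot|y)$.

Fu et al. (2024) developed a statistical theory of CDMs for $y\in[0,1]^{d_y}$ under two hypotheses, their Assumptions 3.1 and 3.3:

- **(F1)** The density $p(x|y)$ is $\beta$-Hölder in $(x,y)$, and $p(x|y)\le C_1e^{-C_2|x|^2/2}$.
- **(F2)** $p(x|y)=e^{-C_2|x|^2/2}f(x,y)$, where $f$ is $\beta$-Hölder, bounded, and bounded away from zero.

Their main result, Theorem 4.2, bounds the total variation (TV) error averaged over the training law of $y$. For a fixed prompt $y^\star$, their bounds carry a distribution shift coefficient $\mathcal T(y^\star)$. This is a supremum of error ratios over a network class that grows with $n$, and no rate is given for it. Two questions remain:

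<p align="center"><i>How well can the conditional law at a given prompt be learned from given training prompts?<br>Can a CDM attain this accuracy, and can it be accurate at all prompts at once?</i></p>

We answer both questions. Our contributions are as follows.

- We define a coverage radius $\rho(y^\star)$ that depends on the data only through the training prompts. A CDM attains TV error $O(\rho(y^\star))$ at $y^\star$ (Theorem 4.2), and no estimator does better (Proposition 4.3). The guidance space and the training prompts are arbitrary.
- For Hölder guidance we obtain the exact minimax order, on average for every training law and uniformly over prompts for regular training laws (Theorem 4.4). The uniform bound also holds, up to logarithms, for fully trained ReLU networks (Proposition 4.6).
- We obtain explicit guarantees for transition estimation and reward-directed generation that contain no shift coefficient (Section 5).

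The table compares the rates, with $\epsilon_n=n^{-\beta/(d+d_y+2\beta)}$. None of our entries uses the lower bound on $f$ in (F2).

| Error | Fu et al. (2024) | This paper |
|---|---|---|
| Average, (F1) | $\tilde O(n^{-\beta/(4(d+d_y+\beta))})$ | $\epsilon_n(\log n)^{(d+\beta)/2}$ |
| Average, (F2) | $\epsilon_n(\log n)^{\max(19/2,(\beta+2)/2)}$ | $\epsilon_n$ |
| Supremum over $y$, regular training law | none | the same two rates |
| Fixed $y^\star$, (F2) | $\mathcal T(y^\star)\,\tilde O(\epsilon_n)$ | $\rho(y^\star)$ |

Our estimators differ from theirs in three ways. The bounds without logarithms train only the output layer of the score network. Except in Theorem 4.4(ii), the loss is reweighted for each prompt. When the density may vanish, we add Gaussian data in training and remove it by guidance in sampling. As in their work, sampling is in continuous time and the smoothness is known.

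### 1.1 Related Work

**Distribution estimation theory.** Oko et al. (2023) obtained nearly minimax rates for unconditional diffusion models with densities bounded below, and Dou et al. (2024) removed the logarithms using explicit score estimators. Zhang et al. (2024) and Gao and Jiao (2026) allow vanishing densities of smoothness at most two. For CDMs, Tang et al. (2025) treat different smoothness in $x$ and $y$ as well as manifold data. Chang et al. (2026) and Zhu (2026) give end-to-end bounds, the latter for a fully discrete sampler under (F2). These conditional results average over the guidance and lose logarithmic factors. We know of no earlier minimax guarantee for a CDM at a fixed prompt or uniformly over prompts.

**Conditional density estimation.** Bertin et al. (2016) study kernel and projection estimators at a fixed covariate value where the design density is positive. Li et al. (2022) study averaged TV loss. Our weights, and the duality behind our lower bound, come from Donoho's (1994) theory of linear functionals. The leave-one-out argument in Appendix D follows an idea of Forster and Warmuth (2002).

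**Training and guidance.** Ding et al. (2024) pool nearby prompts in the denoising loss with nonnegative weights, whereas our weights are signed. Gatmiry et al. (2025) fit scores by piecewise polynomial regression, and Luo et al. (2026) add a Gaussian component to the empirical measure. Our guidance scale is the feedback rule of Koulischer et al. (2025), who derived it from an additive error model and tested it empirically. We create the additive mixture on purpose, and we prove that the rule is well posed and stable under score error.

### Paper Organization

Section 2 sets up the model. Section 3 treats score approximation, Section 4 gives the statistical results, and Section 5 applies them. The main proofs are in the appendices.

### Notation

Let $\varphi$ be the density of $Z\sim\mathsf N(0,I_d)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\varphi$ for the inner product and norm of $L^2(\varphi)$, and $|\cdot|$ for the Euclidean norm. A *field* is a measurable map $(x,t)\mapsto v_t(x)\in\mathbb R^d$. We set $\|v\|_T^2=\int_0^T\|v_t\|_\varphi^2\,dt$, with $T=\log(4n)$ throughout. Constants $c,C>0$ depend only on $d$ and $\beta$ unless stated otherwise, and $\tilde O$ hides powers of $\log n$.

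## 2 Preliminaries

**Diffusion process.** The forward process is $dX_t=-\frac12X_t\,dt+dW_t$. Put $\alpha_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$ and $\mathsf S_tF(x)=\mathbb EF(\alpha_tx+\sigma_tZ)$. The operator $\mathsf S_t$ is a self-adjoint contraction of $L^2(\varphi)$. If $X_0$ has density $F\varphi$, then $X_t$ has density $(\mathsf S_tF)\varphi$.

**Classifier-free guidance.** We write a conditional score as $s(x,t)=-x+v_t(x)$. Its denoising loss (Vincent, 2011), after removing a term free of $v$, is

$$\ell(x;v)=\int_0^T\mathbb E\Big[|v_t(X_t)|^2+2v_t(X_t)\cdot\big(Z/\sigma_t-X_t\big)\Big]dt,\qquad X_t=\alpha_tx+\sigma_tZ .$$

Classifier-free guidance (Ho and Salimans, 2022) samples with the score $(1-\omega)s_\emptyset+\omega s$, where $s_\emptyset$ ignores the prompt. We take the Gaussian score $s_\emptyset(x)=-x$. The backward process is then

$$dX_\tau=\big[-\tfrac12X_\tau+\omega_\tau v_{T-\tau}(X_\tau)\big]d\tau+dW_\tau,\qquad X_0\sim\mathsf N(0,I),\quad 0\le\tau\le T. \tag{1}$$

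Fu et al. use $\omega\equiv1$ and stop early. We need no early stopping.

**Hölder functions.** For $a>0$ let $k=\lceil a\rceil-1$. The norm $\|F\|_{\mathcal H^a}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(a-k)$-Hölder seminorms of the derivatives of order $k$. The Hölder conditions in (F1) and (F2) bound this norm.

**ReLU network architecture.** Fix $\beta>0$, and put $\beta_0=\min(\beta,1)$ and $K=\lfloor\beta\rfloor+1$. The hidden layers compute the following features.

**Lemma 2.1.** *For each integer $m\ge16$ there are at most $Cm^d$ ReLU networks on $\mathbb R^d$, each of size $O(\log m)$, whose span $V$ has these properties.*

1. *Functions in $V$ vanish for $|x|>\sqrt{dm}$. The span $V^{(2)}$ of their pairwise products has dimension at most $Cm^d$.*
2. *There is a linear map $\mathcal I$ into $V$ with $\|\mathcal IF\|_\infty\le C\|F\|_\infty$ and $\|\mathcal IF-F\|_\varphi\le Cm^{-a}\|F\|_{\mathcal H^a}$ for $0<a\le K$.*

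The output layer may depend on time. Our class of fields is

$$\mathcal U=\Big\{v:\ v_t\in V^d,\ \ \sup_x|v_t(x)|\le M_t\ \text{ for }0<t\le T\Big\},\qquad M_t=M\alpha_t\sigma_t^{\beta_0-1},$$

where $M=M(d,\beta)$ is a large constant. Note that

$$\int_0^\infty\big(M_t^2+M_t/\sigma_t\big)\,dt\le C. \tag{2}$$

Our objectives over $\mathcal U$ separate in $t$ into continuous problems on compact sets, so measurable minimizers exist.

## 3 Conditional Score Approximation

### 3.1 Model and Approximation Rate

Let the guidance space $\mathcal Y$ be any set. Let $\mathcal G$ be a convex class of functions $\mathcal Y\to[-1,1]$ with $\mathcal G=-\mathcal G$ and $1\in\mathcal G$. Fix a prompt $y^\star$ and a radius $B\ge2$.

**Assumption 3.1.** *The conditional density is $p(x|y)=f(x,y)\varphi(x)$, where $f(x,\cdot)\in B\mathcal G$ for every $x$, and $\|f(\cdot,y^\star)\|_{\mathcal H^\beta}\le B$.*

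The function $f$ may vanish, and smoothness in $x$ is required only at $y^\star$. Corollary 4.5 reduces (F1) and (F2) to this assumption.

Since the score of $p$ can be singular where $f$ vanishes, we learn the score of a mixture. Define

$$\lambda=\frac1{2B},\qquad r=1-\lambda+\lambda f(\cdot,y^\star),\qquad r_t=\mathsf S_tr,\qquad u_t=\nabla\log r_t .$$

Then $\frac12\le r\le\frac32$ and $\|r\|_{\mathcal H^\beta}\le\frac32$. At time $t$, the mixture $r\varphi$ has score $-x+u_t$.

**Theorem 3.2.** *Under Assumption 3.1, $|u_t|\le M_t$. The field $\bar u_t=\mathcal Iu_t$ belongs to $\mathcal U$ and satisfies $\|\bar u-u\|_T\le Cm^{-\beta}$.*

Lemma 2.1 and Theorem 3.2 are proved in Appendix A.

### 3.2 Proof Overview

Three observations lead from Theorem 3.2 to the statistical results.

**The loss is linear in the data law.** A signed combination of losses at the training prompts therefore imitates the loss at $y^\star$. The Gaussian component keeps the target loss strongly convex.

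**Time integration costs no logarithm.** Bounding each noise level separately produces the divergent integral $\int\sigma_t^{-2}dt$. We use instead the inequality $\int_0^\infty\|\nabla\mathsf S_tF\|_\varphi^2dt\le\|F\|_\varphi^2$ for the bias, and a companion inequality for the variance.

**Guidance removes the mixture.** The feedback rule subtracts the Gaussian component on path space. It enlarges the TV error by at most the factor $1/\lambda$.

## 4 From Score Approximation to Distribution Estimation

The training prompts $y_1,\dots,y_n$ are arbitrary. Given them, the samples $x_i\sim P(\cdot|y_i)$ are independent. In Sections 4.1 and 4.2, expectations are conditional on the training prompts.

### 4.1 Conditional Score Estimation

For weights $w\in\mathbb R^n$, define the bias

$$b(w)=\sup_{g\in\mathcal G}\Big|g(y^\star)-\sum_iw_ig(y_i)\Big|$$

and the estimator

$$\hat v\in\operatorname*{argmin}_{v\in\mathcal U}\ (1-\lambda)\,\mathbb E\,\ell(Z;v)+\lambda\sum_{i=1}^nw_i\,\ell(x_i;v). \tag{3}$$

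The first term is the denoising loss on Gaussian data. It equals the ridge penalty $(1-\lambda)\|v\|_T^2$.

**Theorem 4.1.** *Under Assumption 3.1, for all $w\in\mathbb R^n$ and $m\ge16$,*

$$\mathbb E\|\hat v-u\|_T^2\le C\big(m^{-2\beta}+b(w)^2+|w|^2m^d\big).$$

The proof is in Appendix B. Optimizing over $m$ and $w$ leads to the **coverage radius**

$$\rho(y^\star)=\min_{w\in\mathbb R^n}\Big\{b(w)+|w|^{\frac{2\beta}{2\beta+d}}\Big\}. \tag{4}$$

Taking $w=0$ gives $\rho\le1$. Also $\rho\ge1/(2\sqrt n)=e^{-T/2}$, because $|w|<1/(2\sqrt n)$ forces $b(w)\ge|1-\sum_iw_i|\ge\frac12$.

### 4.2 Distribution Estimation

We run (1) with the feedback scale

$$\omega_\tau=\frac{L_\tau}{L_\tau-1+\lambda},\qquad dL_\tau=L_\tau\,v_{T-\tau}(X_\tau)\cdot\big(dX_\tau+\tfrac12X_\tau d\tau\big),\qquad L_0=1. \tag{5}$$

The scalar $L_\tau$ is a running likelihood ratio and needs no additional network evaluation. Let $\hat P(\cdot|y^\star)$ be the law of $X_T$ when $v=\hat v$.

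**Theorem 4.2 (Main theorem).** *Suppose Assumption 3.1 holds. Let $w$ attain the minimum in (4), and let $m=\lceil16\rho(y^\star)^{-1/\beta}\rceil$. For every $n$ and all $y_1,\dots,y_n$,*

$$\mathbb E\,\mathrm{TV}\big(\hat P(\cdot|y^\star),P(\cdot|y^\star)\big)\le CB\,\rho(y^\star).$$

**Proposition 4.3 (Lower bound).** *Let $\mathcal P$ be the set of conditional densities satisfying Assumption 3.1. For all $\mathcal G$, $y^\star$ and $y_1,\dots,y_n$,*

$$\inf_{\tilde P}\ \sup_{p\in\mathcal P}\ \mathbb E\,\mathrm{TV}\big(\tilde P,P(\cdot|y^\star)\big)\ge c\,\rho(y^\star),$$

*where the infimum is over all estimators.*

Both results are proved in Appendix C.

**Minimax optimality.** The constants do not depend on $\mathcal Y$, $\mathcal G$ or the prompts. For fixed $B$, the radius $\rho(y^\star)$ is therefore the exact order of the minimax risk, even when $y^\star$ is far from the data. The lower bound concerns the class $\mathcal P$. We do not claim it design by design for the smaller jointly Hölder class (F2).

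**Densities bounded below.** If $f(\cdot,y^\star)\ge c_0>0$, we may take $\lambda=1$. Then $\omega\equiv1$, and (1) is the usual backward process. The proofs use only two-sided bounds on $r$, a bound on $\|r\|_{\mathcal H^\beta}$, and $\lambda f(x,\cdot)\in\lambda B\mathcal G$. All upper bounds therefore persist, with $M$ and $C$ depending also on $B$ and $c_0$.

### 4.3 Hölder Guidance: All Prompts at Once

Now let $\mathcal Y=[0,1]^{d_y}$, let $\mathcal G$ be the unit ball of $\mathcal H^\gamma(\mathcal Y)$ for some $\gamma>0$, and let the $y_i$ be i.i.d. with law $P_Y$. Call $P_Y$ *regular* if it has a density bounded above and away from zero on $\mathcal Y$. Constants may now depend on $d_y$, $\gamma$ and these density bounds. Put

$$\epsilon_n=n^{-1/(2+d/\beta+d_y/\gamma)},\qquad h=1/\lceil\epsilon_n^{-1/\gamma}\rceil .$$

For regular $P_Y$, a single model trained without weights suffices. Partition $\mathcal Y$ into cubes of side $h$. On each cube $Q$, let $(\pi_k)$ be the Lagrange basis of the polynomials of total degree less than $\gamma$. Its nodes $y^{(k)}\in Q$ are rescaled from a fixed unisolvent set. For $y\in Q$ set

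$$v^y=\sum_k\pi_k(y)\,v^{Q,k},\qquad v^{Q,k}\in\mathcal U,\qquad m=\lceil16\epsilon_n^{-1/\beta}\rceil .$$

We choose all the $v^{Q,k}$ by minimizing

$$\sum_{i=1}^n\Big[(1-\lambda)\,\mathbb E\,\ell(Z;v^{y_i})+\lambda\,\ell(x_i;v^{y_i})\Big]. \tag{6}$$

For $\lambda=1$, this is the conditional part of the classifier-free objective of Fu et al.

**Theorem 4.4.** *Suppose Assumption 3.1 holds at every $y^\star\in\mathcal Y$.*

*(i) For every $P_Y$, the model of Theorem 4.2 satisfies*
$$\mathbb E\,\mathbb E_{y\sim P_Y}\mathrm{TV}\big(\hat P(\cdot|y),P(\cdot|y)\big)\le CB\epsilon_n.$$

*(ii) For regular $P_Y$, the minimizer of (6), sampled by (1) and (5), satisfies*
$$\mathbb E\,\sup_{y\in\mathcal Y}\mathrm{TV}\big(\hat P(\cdot|y),P(\cdot|y)\big)\le CB\epsilon_n.$$

*(iii) For uniform $P_Y$, the minimax risk under either loss is at least $c\epsilon_n$.*

In the next two results, $\gamma=\beta$, $n\ge2$, and constants may depend on those in (F1) and (F2).

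**Corollary 4.5.** *After a linear rescaling of $x$, the bounds of Theorems 4.2 and 4.4(i),(ii) hold with $B=O((\log n)^{(d+\beta)/2})$ under (F1). They hold with $B=O(1)$ under (F2), even without the lower bound on $f$.*

**Proposition 4.6 (Fully trained networks).** *Assume (F1) or (F2), and let $P_Y$ be regular. In (3), use local polynomial weights and replace $\mathcal U$ by the ReLU class of Fu et al., clipped as in Appendix D.3, with all layers trained. Fit one network at each point of a grid of mesh $n^{-1/\beta_0}$ in $\mathcal Y$, and answer each prompt at the nearest grid point. Then*

$$\mathbb E\sup_y\mathrm{TV}\big(\hat P(\cdot|y),P(\cdot|y)\big)=\tilde O\big(n^{-\beta/(d+d_y+2\beta)}\big).$$

The proofs are in Appendix D.

## 5 Applications: Transition Estimation and Reward-Directed Generation

Both applications assume Assumption 3.1 and follow by inserting specific weights in (4).

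**Transition probability estimation.** Let $y$ be a state-action pair and $x$ the next state. For a feature map $\phi$ into a Hilbert space with $|\phi|\le1$, take $\mathcal G=\{a+\theta^\top\phi:|a|+|\theta|\le1\}$. This describes transition densities that are linear in the features. Put

$$\bar\phi=(1,\phi),\qquad\Sigma=I+\sum_i\bar\phi(y_i)\bar\phi(y_i)^\top,\qquad\kappa=\bar\phi(y^\star)^\top\Sigma^{-1}\bar\phi(y^\star).$$

The weights $w_i=\bar\phi(y_i)^\top\Sigma^{-1}\bar\phi(y^\star)$ satisfy $b(w)^2+|w|^2\le|\Sigma^{-1}\bar\phi(y^\star)|^2+|w|^2=\kappa$. Since $\rho\le1$, the expected TV error at $y^\star$ is at most $CB\kappa^{\beta/(2\beta+d)}$. The dimension of the guidance does not enter the exponent.

**Reward-directed generation.** Let $y\in[0,1]$ be a measured reward, and let $\mathcal G$ be the $\gamma$-Hölder unit ball with $\gamma\le1$. Let $\delta_k$ be the distance from the target $y^\star$ to its $k$-th nearest training reward. Equal weights on these $k$ neighbors bound the expected TV error by

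$$CB\min_{k\le n}\big\{\delta_k^\gamma+k^{-\beta/(2\beta+d)}\big\}.$$

For a reward function bounded by $A$, the expected error in mean reward is at most $2A$ times this quantity. The target may exceed every observed reward.

## 6 Conclusion

The coverage radius determines how well a conditional law can be learned at a prompt, and a guided diffusion model attains it. For Hölder guidance with a regular training law, accuracy at all prompts costs only a constant factor more than accuracy on average. We have not treated adaptation to unknown smoothness or the discretization of (5).

# Appendix

## A Proofs of the Approximation Results

### A.1 Proof of Lemma 2.1

**Step 1 (A graded grid).** Let $J=\lfloor m-\sqrt m\rfloor$ and $z_j=j/(m-|j|)$ for $|j|\le J$. Then $1+|z_j|=m/(m-|j|)\le\sqrt m$, and

$$z_{j+1}-z_j=\frac{(1+|z_j|)(1+|z_{j+1}|)}m,\qquad 1+z_{J-1}\ge\tfrac23\sqrt m .$$

Consecutive values of $1+|z_j|$ have ratio at most $5/4$.

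For $|j|<J$, let $\Lambda_j$ be the hat function on $[z_{j-1},z_{j+1}]$ with $\Lambda_j(z_j)=1$. The product $\Lambda_{\mathbf j}(x)=\prod_i\Lambda_{j_i}(x_i)$ is supported on a box $E_{\mathbf j}$, whose diameter is at most $C(1+|x|)^2/m$ for each $x\in E_{\mathbf j}$. We have $\sum_{\mathbf j}\Lambda_{\mathbf j}\le1$, with equality unless $(1+|x|)^2/m\ge4/9$.

**Step 2 (Features).** Let $\xi_{\mathbf j}$ be the coordinatewise affine map of $E_{\mathbf j}$ onto $[0,1]^d$, clipped outside the box. For $\mathbf k\in\{0,\dots,K\}^d$, the function $\Lambda_{\mathbf j}\xi_{\mathbf j}^{\mathbf k}$ is a product of at most $d(K+1)$ factors. Each factor is a $[0,1]$-valued ReLU network of constant size.

Yarotsky (2017, Proposition 3) gives a ReLU network of size $O(\log(1/\delta))$ that multiplies two bounded numbers with error at most $\delta$, and returns zero if either is zero. Iterating it, we obtain a network $\psi_{\mathbf j,\mathbf k}$ of size $O(\log m)$. It is within $m^{-K}$ of $\Lambda_{\mathbf j}\xi_{\mathbf j}^{\mathbf k}$ and vanishes wherever $\Lambda_{\mathbf j}$ does. These networks are the features. The product of two features is zero unless $|\mathbf j-\mathbf j'|_\infty\le1$, which proves part 1.

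**Step 3 (Interpolation).** Let $\sum_{\mathbf k}c_{\mathbf j,\mathbf k}\xi_{\mathbf j}^{\mathbf k}$ interpolate $F$ on the equispaced grid of $(K+1)^d$ points in $E_{\mathbf j}$. Then $|c_{\mathbf j,\mathbf k}|\le C\|F\|_\infty$. Interpolation reproduces Taylor polynomials, so its error on $E_{\mathbf j}$ is at most $C(\operatorname{diam}E_{\mathbf j})^a\|F\|_{\mathcal H^a}$.

Set $\mathcal IF=\sum c_{\mathbf j,\mathbf k}\psi_{\mathbf j,\mathbf k}$. At most $C$ terms are nonzero at any point, which gives the sup-norm bound. By Steps 1 and 2,

$$|\mathcal IF(x)-F(x)|\le C\big((1+|x|)^2/m\big)^a\|F\|_{\mathcal H^a}\qquad\text{for all }x .$$

Squaring and integrating against $\varphi$ proves part 2. ∎

### A.2 Proof of Theorem 3.2

**Step 1 (Regularity).** We claim that every derivative $\partial^j$ of order $1\le j\le K+1$ satisfies

$$|\partial^jr_t|\le C\alpha_t\sigma_t^{-(j-\beta)_+}.$$

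Let $k=\lceil\beta\rceil-1$. For $j\le k$, differentiate under the expectation. For $j>k$, put $k$ derivatives on $r$ and the others on the Gaussian kernel. This gives

$$\partial^jr_t(x)=\alpha_t^j\sigma_t^{k-j}\,\mathbb E\big[\big(\partial^kr(\alpha_tx+\sigma_tZ)-\partial^kr(\alpha_tx)\big)\,\mathrm{He}(Z)\big]$$

for a Hermite polynomial $\mathrm{He}$ of mean zero. The difference inside is at most $C|\sigma_tZ|^{\beta-k}$, which proves the claim.

The derivative $\partial^j\log r_t$ is a linear combination of products $\prod_i(\partial^{j_i}r_t/r_t)$ with $\sum_i j_i=j$. Since $r_t\ge\frac12$ and $\sum_i(j_i-\beta)_+\le(j-\beta)_+$, it obeys the same bound. Hence

$$|u_t|\le C\alpha_t\sigma_t^{\beta_0-1},\qquad\|u_t\|_{\mathcal H^K}\le C\alpha_t\sigma_t^{\beta-K-1}.$$

If $\beta>1$, then $\|r_t\|_{\mathcal H^\beta}\le\|r\|_{\mathcal H^\beta}$ also gives $\|u_t\|_{\mathcal H^{\beta-1}}\le C$. For large $M$, both $|u_t|$ and $|\mathcal Iu_t|$ are at most $M_t$.

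**Step 2 (Integration in time).** Consider first $t\le m^{-2}$. If $\beta\le1$, these times contribute at most $4\int_0^{m^{-2}}M_t^2dt\le Cm^{-2\beta}$ to $\|\bar u-u\|_T^2$. If $\beta>1$, Lemma 2.1 with $a=\beta-1$ bounds their contribution by $Cm^{-2}m^{-2(\beta-1)}$.

For the remaining times, Lemma 2.1 with $a=K$ and the substitution $s=\sigma_t^2$ give the bound

$$Cm^{-2K}\int_{m^{-2}}^\infty e^{-t}\sigma_t^{2(\beta-K-1)}dt\le Cm^{-2K}\int_{m^{-2}/2}^1s^{\beta-K-1}ds\le Cm^{-2\beta}.\qquad∎$$

## B Proof of Theorem 4.1

### B.1 Energy Inequalities

For a bounded map $v:\mathbb R^d\to\mathbb R^d$, define $\mathsf A_tv(x)=\mathbb E[v(X_t)\cdot(Z/\sigma_t-X_t)]$, where $X_t=\alpha_tx+\sigma_tZ$. For a field $v$ we then have $\ell(\cdot;v)=\int_0^T(\mathsf S_t|v_t|^2+2\mathsf A_tv_t)\,dt$.

**Lemma B.1.** *For bounded $v:\mathbb R^d\to\mathbb R^d$ and measurable $F$ of polynomial growth,*

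$$\langle F,\mathsf A_tv\rangle=-\langle\nabla\mathsf S_tF,v\rangle, \tag{7}$$

$$\int_0^\infty\|\nabla\mathsf S_tF\|_\varphi^2\,dt\le\|F\|_\varphi^2,\qquad\int_0^\infty\|\mathsf A_tv\|_\varphi^2\,dt\le\|v\|_\varphi^2. \tag{8}$$

*Proof.* The transition density $k_t(x,x')$ satisfies $\nabla_{x'}k_t=-\sigma_t^{-2}(x'-\alpha_tx)k_t$ and $\int F(x)\varphi(x)k_t(x,x')\,dx=(\varphi\,\mathsf S_tF)(x')$. Therefore

$$\langle F,\mathsf A_tv\rangle=\int v(x')\cdot\big[-\nabla(\varphi\,\mathsf S_tF)-x'\varphi\,\mathsf S_tF\big]dx'.$$

This is (7), because $\nabla\varphi(x')=-x'\varphi(x')$.

Let $\mathrm{He}_{\mathbf k}$ be the orthonormal Hermite polynomials, and let $|\mathbf k|_1$ be the degree. We have $\mathsf S_t\mathrm{He}_{\mathbf k}=e^{-|\mathbf k|_1t/2}\mathrm{He}_{\mathbf k}$. The maps $\nabla\mathrm{He}_{\mathbf k}/\sqrt{|\mathbf k|_1}$, $\mathbf k\ne0$, are orthonormal. The two integrals in (8) therefore equal

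$$\sum_{\mathbf k\ne0}\langle F,\mathrm{He}_{\mathbf k}\rangle^2\qquad\text{and}\qquad\sum_{\mathbf k\ne0}\frac{\langle v,\nabla\mathrm{He}_{\mathbf k}\rangle^2}{|\mathbf k|_1},$$

the second by (7). Bessel's inequality bounds both sums. ∎

By (7) and $\nabla r_t=r_tu_t$,

$$\langle1,\ell(\cdot;v)\rangle=\|v\|_T^2,\qquad\langle r,\ell(\cdot;v)\rangle=\int_0^T\big\langle r_t,\ |v_t-u_t|^2-|u_t|^2\big\rangle\,dt. \tag{9}$$

Differences of losses have the form $\ell(\cdot;v)-\ell(\cdot;v')=H[v-v',v+v']$, where

$$H[\Delta,U]=\int_0^T\big(\mathsf S_t(\Delta_t\cdot U_t)+2\mathsf A_t\Delta_t\big)\,dt .$$

Suppose $|\Delta_t|,|U_t|\le2M_t$, and $\Delta$ vanishes for $|x|>R_0$, where $R_0\ge1$. Then

$$\|H[\Delta,U]\|_\infty\le CR_0,\qquad\|H[\Delta,U]\|_\varphi\le C\|\Delta\|_T. \tag{10}$$

The first bound follows from (2). For the second, (7), (8), (2) and Cauchy–Schwarz give, for bounded $F$,

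$$|\langle F,H\rangle|\le2\int_0^T\|\Delta_t\|_\varphi\big(M_t\|F\|_\varphi+\|\nabla\mathsf S_tF\|_\varphi\big)dt\le C\|\Delta\|_T\|F\|_\varphi .$$

Taking $F=H$ proves the claim.

### B.2 The Stochastic Term

Put $\nu_w(F)=\lambda\sum_iw_i(F(x_i)-\mathbb EF(x_i))$. Since $f\le B$, we have $\mathbb E\nu_w(F)^2\le|w|^2\|F\|_\varphi^2$. For $\eta\ge0$, with the convention $0/0=0$, define

$$\Xi_\eta(w)=\sup_{\Delta,U\in2\mathcal U}\frac{|\nu_w(H[\Delta,U])|}{\|\Delta\|_T+\eta}.$$

**Lemma B.2.** *We have $\mathbb E\,\Xi_0(w)^2\le C|w|^2m^d$. For $\eta,z>0$, with probability at least $1-e^{-z}$,*

$$\Xi_\eta(w)\le C\Big(|w|\sqrt{m^d+z}+|w|_\infty\sqrt m\,z/\eta\Big).$$

*Proof.* Let $(\chi_k)$ and $(e_j)$ be $L^2(\varphi)$-orthonormal bases of $V^{(2)}$ and $V^d$. The function $\Delta_t\cdot U_t$ lies in $V^{(2)}$ and has norm at most $2M_t\|\Delta_t\|_\varphi$. Expanding it and $\Delta_t$ in these bases and applying Cauchy–Schwarz gives

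$$\Xi_0(w)^2\le C\int_0^T\Big[M_t^2\sum_k\nu_w(\mathsf S_t\chi_k)^2+\sum_j\nu_w(\mathsf A_te_j)^2\Big]dt .$$

By (2) and the second inequality in (8), each basis element contributes at most $C|w|^2$ in expectation. There are at most $Cm^d$ elements, which proves the first claim.

For the second claim we use Talagrand's inequality for independent summands (Klein and Rio, 2005, Theorem 1.1). Consider a countable family of sums $\sum_is_i(x_i)$ with centered terms bounded by $A$ and total variance at most $\varsigma^2$. With probability at least $1-e^{-z}$, their supremum $S$ satisfies $S\le C(\mathbb ES+\varsigma\sqrt z+Az)$.

By dominated convergence, $\Xi_\eta$ is a supremum over a countable symmetric family of pairs $(\Delta,U)$. By (10), we may take $A=C|w|_\infty\sqrt m/\eta$ and $\varsigma=C|w|$. Finally, $\mathbb E\Xi_\eta\le\mathbb E\Xi_0\le C|w|m^{d/2}$. ∎

### B.3 Completing the Proof

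Let $e=\lambda\big(\sum_iw_if(\cdot,y_i)-f(\cdot,y^\star)\big)$. Assumption 3.1 gives $|e|\le b(w)/2$. The objective in (3) equals

$$\langle r,\ell(\cdot;v)\rangle+\langle e,\ell(\cdot;v)\rangle+\nu_w(\ell(\cdot;v)).$$

Compare its values at $\hat v$ and $\bar u$. With $\Delta=\bar u-\hat v$ and $H=H[\Delta,\bar u+\hat v]$, identity (9) and $\frac12\le r_t\le\frac32$ give

$$\tfrac12\|\hat v-u\|_T^2\le\tfrac32\|\bar u-u\|_T^2+\langle e,H\rangle+\nu_w(H).$$

By (10) and the triangle inequality,

$$\|\Delta\|_T^2\le C\Big(\|\bar u-u\|_T^2+b(w)\|\Delta\|_T+|\nu_w(H)|\Big). \tag{11}$$

The derivation of (11) applies to any class of fields that are bounded by $M_t$ and supported in a fixed ball, and to any comparator $\bar u$ in that class.

For the class $\mathcal U$ we have $|\nu_w(H)|\le\Xi_0(w)\|\Delta\|_T$. Theorem 3.2 then yields $\|\hat v-u\|_T\le C(m^{-\beta}+b(w)+\Xi_0(w))$. Squaring and applying Lemma B.2 finishes the proof. ∎

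## C Proofs for Section 4.2

### C.1 Proof of Theorem 4.2

**Lemma C.1 (Stability of feedback guidance).** *Let $v$ be a field with $\int_0^T\sup_x|v_t(x)|^2dt<\infty$. The system (1), (5) has a weak solution on $[0,T]$, unique in law, along which $L>1-\lambda$. Moreover,*

$$\mathrm{TV}\big(\mathrm{Law}(X_T),P(\cdot|y^\star)\big)\le\lambda^{-1}\big(e^{-T/2}+\|v-u\|_T\big).$$

*Proof.* **Step 1 (Construction).** Let $\mathbb G$ be the path law of (1) with $v=0$. This is the stationary Ornstein–Uhlenbeck process. Under $\mathbb G$, the increments $d\bar W=dX+\frac12X\,d\tau$ define a Brownian motion, and $L$ is the stochastic exponential of $\int v\cdot d\bar W$. It is a martingale by Novikov's criterion.

Let $\zeta$ be the first time that $L=1-\lambda$, and put

$$D_\tau=(L_{\tau\wedge\zeta}-1+\lambda)/\lambda .$$

This is a nonnegative martingale with $D_0=1$. Define $\hat{\mathbb P}=D_T\mathbb G$. Since $D_T=0$ on $\{\zeta\le T\}$, we have $\hat{\mathbb P}(\zeta\le T)=0$. Before time $\zeta$ we have $dD=D\,\omega v\cdot d\bar W$. Girsanov's theorem therefore shows that $X$ solves (1), (5) under $\hat{\mathbb P}$.

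For uniqueness, let $\zeta_k$ be the first time that $L=1-\lambda+1/k$, where $k>1/\lambda$. Before $\zeta_k$ we have $\omega\le1+k$. By Girsanov's theorem, any solution agrees in law with $\hat{\mathbb P}$ up to $T\wedge\zeta_k$. Since $\hat{\mathbb P}(\zeta_k\le T)\to0$, it agrees with $\hat{\mathbb P}$ on $[0,T]$.

**Step 2 (Removing the mixture).** Under $\mathbb G$, the process $L^*_\tau=r_{T-\tau}(X_\tau)$ is a martingale of mean one with $L_T^*=r(X_T)$. The measure

$$\mathbb P=\lambda^{-1}(L_T^*-1+\lambda)\,\mathbb G=f(X_T,y^\star)\,\mathbb G$$

has terminal marginal $P(\cdot|y^\star)$. On $\{\zeta\le T\}$ we have $D_T=0\le f(X_T,y^\star)$. On the complement, $D_T-f(X_T,y^\star)=(L_T-L_T^*)/\lambda$. Hence

$$\mathrm{TV}(\hat{\mathbb P},\mathbb P)=\mathbb E_{\mathbb G}\big(D_T-f(X_T,y^\star)\big)_+\le\lambda^{-1}\mathbb E_{\mathbb G}(L_T-L_T^*)_+=\lambda^{-1}\mathrm{TV}(L_T\mathbb G,L_T^*\mathbb G).$$

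**Step 3 (Relative entropy).** Itô's formula gives $dL^*=L^*u\cdot d\bar W$. Under $L_T^*\mathbb G$, the variable $X_\tau$ has density $r_{T-\tau}\varphi$. Girsanov's theorem thus gives

$$\mathrm{KL}(L_T^*\mathbb G\,\|\,L_T\mathbb G)=\langle r_T,\log r_T\rangle+\frac12\int_0^T\langle r_t,|u_t-v_t|^2\rangle\,dt .$$

The first term is at most $\|r_T-1\|_\varphi^2\le e^{-T}\|r-1\|_\varphi^2\le e^{-T}$. The second is at most $\frac34\|u-v\|_T^2$. Pinsker's inequality and passage to the terminal marginal complete the proof. ∎

In Theorem 4.2, the choices of $w$, $m$ and $T$ make each of $b(w)$, $m^{-\beta}$, $|w|m^{d/2}$ and $e^{-T/2}$ at most $C\rho(y^\star)$. The theorem follows from Lemma C.1 and Theorem 4.1. ∎

### C.2 Proof of Proposition 4.3

Put $\epsilon=\rho(y^\star)/3$ and $\delta=\epsilon^{-d/(2\beta)}$.

**Step 1 (A hard direction).** We claim that some $g\in\mathcal G$ satisfies

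$$g(y^\star)=\epsilon,\qquad\sum_ig(y_i)^2\le\delta^2 .$$

Suppose not. Since $\mathcal G$ is closed under scaling by $[0,1]$, the convex set $\{((g(y_i))_i,g(y^\star)):g\in\mathcal G\}$ is disjoint from the convex set $\{(a,a_0):|a|\le\delta,\ a_0\ge\epsilon\}$. Separation in $\mathbb R^{n+1}$ gives $(w,w_0)\ne0$ with $w_0\ge0$ and

$$0\le\sup_{g\in\mathcal G}\Big(w_0g(y^\star)-\sum_iw_ig(y_i)\Big)\le w_0\epsilon-\delta|w| .$$

If $w_0=0$, then $w=0$, which is excluded. We may thus take $w_0=1$. By the symmetry of $\mathcal G$, we get $b(w)+\delta|w|\le\epsilon$. It follows that $\rho(y^\star)\le2\epsilon$, a contradiction.

**Step 2 (Hypotheses).** Let $m=\lceil\epsilon^{-1/\beta}\rceil$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$. For signs $\theta_{\mathbf k}$ indexed by $\mathbf k\in\{0,\dots,m-1\}^d$, set

$$p_\theta(x|y)=\varphi(x)+a\,g(y)\sum_{\mathbf k}\theta_{\mathbf k}\psi(mx-\mathbf k).$$

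For a small constant $a>0$, the ratio $f_\theta=p_\theta/\varphi$ has the form $1+s(x)g(y)$ with $|s|\le\frac12$. Hence $f_\theta\ge\frac12$ and $f_\theta(x,\cdot)\in2\mathcal G$. Also $\|f_\theta(\cdot,y^\star)\|_{\mathcal H^\beta}\le1+Ca\epsilon m^\beta\le2$. Thus $p_\theta\in\mathcal P$.

**Step 3 (Testing).** If $\theta$ and $\theta'$ differ in one sign, the bound $\mathrm{KL}\le\chi^2$ shows that the two sample laws have divergence at most

$$Ca^2m^{-d}\sum_ig(y_i)^2\le Ca^2\le\tfrac12 .$$

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\theta$ then has expected Hamming error at least $m^d/4$ for some $\theta$. At $y^\star$, the TV distance between two hypotheses is $a\epsilon m^{-d}\|\psi\|_{L^1}$ times their Hamming distance. Projecting $\tilde P$ onto the nearest hypothesis at most doubles its error. Its worst-case risk is therefore at least $c\epsilon$. ∎

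## D Proofs for Section 4.3

### D.1 Proof of Theorem 4.4

**Part (i).** Let $y_0\sim P_Y$ be an independent query. By Theorem 4.2, it suffices to show that $\mathbb E\rho(y_0)\le C\epsilon_n$.

Consider the vectors $(q(y_i))_{i=0}^n$, where $q$ is a polynomial of degree less than $\gamma$ on each cube. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto this space. It has one diagonal block for each cube, and each block has rank at most $C$. Put $\kappa=\Pi_{00}$, and let $n_0$ be the number of points $y_0,\dots,y_n$ in the cube of $y_0$. By exchangeability, and because the trace of a projection is its rank,

$$\mathbb E\kappa\le Ch^{-d_y}/n,\qquad\mathbb E[n_0\kappa]\le C .$$

If $\kappa\le\frac12$, take $w_i=\Pi_{0i}/(1-\kappa)$ for $i\ge1$. These weights are supported in the cube of $y_0$, reproduce $q(y_0)$ for every such $q$, and satisfy $|w|^2=\kappa/(1-\kappa)\le2\kappa$. Taylor's theorem gives $b(w)\le Ch^\gamma(1+|w|_1)$. Therefore

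$$\rho(y_0)\le Ch^\gamma\big(1+\sqrt{2n_0\kappa}\big)+(2\kappa)^{\beta/(2\beta+d)} .$$

This also holds when $\kappa>\frac12$, since $\rho\le1$. By Jensen's inequality,

$$\mathbb E\rho(y_0)\le Ch^\gamma+C(nh^{d_y})^{-\beta/(2\beta+d)}\le C\epsilon_n.$$

**Part (ii).** We may assume that $n$ is large. Write $r^y$ and $u^y$ for the functions $r$ and $u$ at the prompt $y$, and fix a cube $Q$. On $Q$ we have $\sum_k\pi_k=1$ and $\sum_k|\pi_k|\le C$.

*Step 1 (Approximation in $y$).* Let $\tilde r^y(x)$ be the Taylor polynomial of $y\mapsto r^y(x)$ of degree $\lceil\gamma\rceil-1$ at the center of $Q$. Its coefficients $a_j(x)$ are bounded by $C$. On $Q$ we have $|\tilde r^y-r^y|\le Ch^\gamma$, and hence $\tilde r^y\ge\frac14$.

Put $\tilde r_t=\mathsf S_t\tilde r^y$, $r_t=\mathsf S_tr^y$ and $\tilde u_t^y=\nabla\log\tilde r_t$. Then

$$u_t^y-\tilde u_t^y=\frac{\nabla(r_t-\tilde r_t)+u_t^y(\tilde r_t-r_t)}{\tilde r_t},$$

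so (2) and (8) give $\|u^y-\tilde u^y\|_T\le Ch^\gamma$.

By the quotient rule, the $y$-derivatives of $\tilde u_t^y(x)$ of order $\lceil\gamma\rceil$ are bounded on $Q$ by $C\sum_j|\nabla\mathsf S_ta_j(x)|$. By Taylor's theorem and (8), Lagrange interpolation of $y\mapsto\tilde u^y$ therefore has error at most $Ch^{\lceil\gamma\rceil}$ in $\|\cdot\|_T$. Combining these bounds with Theorem 3.2, the feasible model $\bar u^y=\sum_k\pi_k(y)\,\mathcal Iu^{y^{(k)}}$ satisfies

$$\sup_{y\in Q}\|\bar u^y-u^y\|_T\le C\epsilon_n. \tag{12}$$

*Step 2 (The design).* Let $n_Q$ be the number of training prompts in $Q$, and put $\Gamma=n_Q^{-1}\sum_{y_i\in Q}\pi(y_i)\pi(y_i)^\top$. Given $n_Q$, these prompts are i.i.d. with density comparable to the uniform density on $Q$. Apply Chernoff's bound to $n_Q$ and Hoeffding's inequality to the entries of $\Gamma$. With probability at least $1-Ch^{-d_y}e^{-cnh^{d_y}}\ge1-C/n$, every cube satisfies

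$$\Gamma\succeq cI,\qquad n_Q\ge cnh^{d_y}\ge c'm^d/\epsilon_n^2. \tag{13}$$

We condition on such a design.

*Step 3 (Estimation).* The objective (6) separates over cubes. Put

$$\Delta_k=\mathcal Iu^{y^{(k)}}-\hat v^{Q,k},\qquad U_k=\mathcal Iu^{y^{(k)}}+\hat v^{Q,k},\qquad w_i^{kl}=\frac{\pi_k(y_i)\pi_l(y_i)}{n_Q}\mathbf 1\{y_i\in Q\}.$$

Since $\sum_l\pi_l=1$, we have $\ell(\cdot;\bar u^y)-\ell(\cdot;\hat v^y)=\sum_{k,l}\pi_k(y)\pi_l(y)H[\Delta_k,U_l]$. Comparing the objective at $\hat v$ and $\bar u$, and using (9) and (12), we obtain

$$\frac1{n_Q}\sum_{y_i\in Q}\|\bar u^{y_i}-\hat v^{y_i}\|_T^2\le C\epsilon_n^2+C\sum_{k,l}\big|\nu_{w^{kl}}(H[\Delta_k,U_l])\big| .$$

Let $S^2=\sum_k\|\Delta_k\|_T^2$. By (13), the left side is at least $cS^2$. Hence

$$S^2\le C\epsilon_n^2+C(S+\epsilon_n)\max_{k,l}\Xi_{\epsilon_n}(w^{kl}).$$

Both $|w^{kl}|^2$ and $|w^{kl}|_\infty$ are at most $C/n_Q\le C\epsilon_n^2m^{-d}$. Apply Lemma B.2 with $z=3\log n$, and take a union bound over $k$, $l$ and the at most $Cn$ cubes. With probability at least $1-C/n$,

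$$\Xi_{\epsilon_n}(w^{kl})\le C\epsilon_n\Big(\sqrt{1+zm^{-d}}+zm^{1/2-d}\Big)\le C\epsilon_n$$

for all of them, because $m$ grows as a power of $n$. On this event, $S\le C\epsilon_n$ in every cube, and (12) gives $\sup_y\|\hat v^y-u^y\|_T\le C\epsilon_n$. Lemma C.1 converts this into the TV bound at every $y$. The exceptional events contribute at most $C/n$.

**Part (iii).** Let $\psi_Q$ be a fixed smooth bump rescaled to the cube $Q$, and set

$$p_\theta(x|y)=\varphi(x)+a\epsilon_n\sum_{\mathbf k,Q}\theta_{\mathbf k,Q}\,\psi(mx-\mathbf k)\,\psi_Q(y).$$

Both $\epsilon_nm^\beta$ and $\epsilon_nh^{-\gamma}$ are bounded, so Assumption 3.1 holds at every prompt when $a$ is small. Flipping one sign gives a KL divergence of at most $Ca^2n\epsilon_n^2m^{-d}h^{d_y}\le Ca^2$ between the sample laws. The averaged TV distance between hypotheses is $ca\epsilon_nm^{-d}h^{d_y}$ times their Hamming distance. There are $m^dh^{-d_y}$ signs, so Assouad's lemma gives the lower bound $c\epsilon_n$ for the averaged loss, as in Appendix C.2. The supremum loss is at least as large. ∎

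### D.2 Proof of Corollary 4.5

Rescaling $x$ preserves TV distances. Under (F2), the variable $\sqrt{C_2}\,x$ satisfies Assumption 3.1 at every prompt with a constant $B$.

Under (F1), the variable $x/R$ has density $p^R(x|y)=R^dp(Rx|y)$. Let $\chi$ be a smooth $[0,1]$-valued cutoff that equals one on $\{|x|\le1\}$ and zero on $\{|x|\ge2\}$. For $R=C\sqrt{\log n}$ with $C$ large, the tail condition gives

$$\delta(y):=1-\int\chi(x)\,p^R(x|y)\,dx\le n^{-2}\qquad\text{for all }y.$$

The density $\tilde p=\chi p^R+\delta(y)\varphi$ is within $n^{-2}$ of $p^R$ in TV at every prompt. The function $\chi/\varphi$ is smooth and compactly supported, so $\tilde f=\tilde p/\varphi$ satisfies

$$\|\tilde f(\cdot,y)\|_{\mathcal H^\beta}\le CR^{d+\beta},\qquad\|\tilde f(x,\cdot)\|_{\mathcal H^\beta}\le CR^d .$$

Thus $\tilde p$ satisfies Assumption 3.1 at every prompt with $B=CR^{d+\beta}$. Samples from $p^R$ and $\tilde p$ can be coupled to coincide with probability at least $1-1/n$. Each risk therefore changes by at most $2/n$, which is absorbed by $\rho(y^\star)$ or $\epsilon_n$. ∎

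### D.3 Proof of Proposition 4.6

Apply the reduction of Appendix D.2, which gives the same bounds in the Hölder norm used by Fu et al. Assume $n$ is large, and set $N=m^d$ and $t_0=n^{-1/\beta_0}$.

**Step 1 (The network class).** We use two results of Fu et al. (2024) about their class $\mathcal F$ of ReLU networks in $(x,t)$, which have depth $O(\log^4N)$ and $O(N\log^9N)$ nonzero weights.

- By their Theorem 3.4 with $d_y=0$, applied to the density $r\varphi$, some $s\in\mathcal F$ satisfies, for all $t\in[t_0,T]$,
$$\int|s(x,t)+x-u_t(x)|^2r_t(x)\varphi(x)\,dx\le C\sigma_t^{-2}N^{-2\beta/d}\log^{\beta+1}N .$$
- By the covering bound in their Appendix D, $\mathcal F$ has a sup-norm $1/n$-net on $\{|x|\le\log n\}\times[t_0,T]$ of log-cardinality $O(N\log^{17}n)$.

To each $s\in\mathcal F$ we associate a field. On the set just described, it is the projection of $s(x,t)+x$ onto the ball of radius $M_t$, and elsewhere it is zero. Projection is 1-Lipschitz and fixes $u_t(x)$. The truncation adds at most $C/n$ to the squared error. The resulting class thus contains a field $\bar u$ with $\|\bar u-u\|_T\le C\epsilon_n\log^{\beta/2+1}n$.

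**Step 2 (Weights).** On the event (13), for a grid prompt $y\in Q$, take

$$w_i=n_Q^{-1}\pi(y)^\top\Gamma^{-1}\pi(y_i)\,\mathbf 1\{y_i\in Q\}.$$

Off that event take $w=0$. These weights reproduce polynomials of degree less than $\beta$ and satisfy $|w|_\infty\le C/n_Q$. Hence $|w|_1\le C$, $b(w)\le C\epsilon_n$, and $|w|^2+|w|_\infty\le C\epsilon_n^2/N$.

**Step 3 (Concentration).** Let $z=CN\log^{17}n$ and $\eta=\epsilon_n\log^9n$. Apply Bernstein's inequality with (10), and take a union bound over the net and the polynomially many grid prompts. With probability at least $1-1/n$,

$$|\nu_w(H[\bar u-v,\bar u+v])|\le C\big(|w|\sqrt z\,\|\bar u-v\|_T+|w|_\infty z\log n\big)\le C\eta\big(\|\bar u-v\|_T+\eta\big)$$

for every $v$ in the net. Moving from the net to an arbitrary field in the class changes $\ell$ by at most $Cn^{-1}\log^2n\le C\eta^2$. The outer inequality therefore holds on the whole class.

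Inequality (11) now gives $\|\hat v-u\|_T\le C\epsilon_n(\log n)^{\max(9,\beta/2+1)}$ at every grid prompt. Lemma C.1 converts this into a TV bound at the cost of the factor $2B$. Moving to the nearest grid prompt changes the target law by at most $CB/n$ in TV. ∎
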